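# Minimax Prediction in Nonparametric Regression with Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax cumulative risk of sequential prediction, under logarithmic loss, for random design regression over a Hölder ball. The joint density of the errors is an unknown member of an arbitrary family. No normality, stationarity, mixing or moment condition is imposed. Up to constant factors and an additive term of order $\log^3 n$, the risk is the sum of two quantities. The first is the risk of predicting the errors alone. The second balances the metric entropy of the function class against the information lost by rounding the errors. For a known stationary ergodic error process, prediction is never faster than under white Gaussian noise, and it is equally fast exactly when the Fisher information rate is finite. For Gaussian errors we also find the rate under square loss, through a log-determinant formula. In particular, dependence can hurt prediction: errors that are first differences of white noise change the rate from $n^{-2\alpha/(2\alpha+d)}$ to $n^{-\alpha/(\alpha+d)}$.

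*Key words and phrases.* Dependent errors, hypercontractivity, information density, metric entropy, minimax rate of convergence, prediction.

## 1 Introduction

### 1.1 Problem of interest

Consider the model

$$Y_t=u(X_t)+\varepsilon_t,\qquad 1\le t\le n. \tag{1}$$

The $X_t$ are i.i.d. uniform on $[0,1]^d$, and $u$ belongs to a class $\mathcal U$ of smoothness $\alpha$. The error vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is independent of the design and has a density $p$ on $\mathbb R^n$.

At time $t$ a forecaster sees $X_t$ and all earlier observations, and predicts $Y_t$. The benchmark is an oracle that knows $u$ and $p$. We ask how the smallest achievable gap between the two depends on the law of the errors.

### 1.2 Some background

Most minimax work on dependent errors concerns estimation of $u$. Long memory slows estimation under an ordered fixed design (Hall and Hart (1990)). Under a random design it affects only the mean of $u$ (Efromovich (1999), Yang (2001), Kulik and Raimondo (2009)).

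Our starting point is Yang's manuscript *Nonparametric regression and prediction with dependent errors*, cited as Yang (ms). It concludes that dependence in general does not hurt prediction. Its Theorem 3 bounds a clipped cumulative square risk by the i.i.d. rate, for Gaussian errors with a known covariance and a white noise component. That theorem allows more general designs than ours. It gives no lower bound, and it does not cover errors that are non-Gaussian, have an unknown law, or lack the white component.

For independent observations, cumulative risk is related to metric entropy by Haussler and Opper (1997) and Yang and Barron (1999). Mourtada (2023) characterizes it for any set of mean vectors in white Gaussian noise. Sharp results with infinite memory are available for particular models, such as hidden Markov and renewal processes (Han, Jiang and Wu (2024)) and logistic sources (Aggarwal (2026)). We know of no earlier matching bounds for (1) with a general error law.

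### 1.3 A summary of the findings

1. For every family of error densities, the minimax cumulative risk separates into the cost of not knowing the error law and the cost of not knowing $u$. The latter is given by one formula, valid for every error density (Theorem 1).

2. Among known stationary ergodic error processes, the white noise rate is the best possible. It is attained if and only if the Fisher information rate is finite (Theorem 2).

3. For Gaussian errors, the square risk of Yang (ms) is determined by the metric entropy and $\log\det(I+\delta^2\Omega_n^{-1})$, where $\Omega_n$ is the covariance matrix (Theorem 3). In the stationary nondeterministic case, dependence is harmless exactly when the reciprocal of the spectral density is integrable.

The harm arises as follows. To exploit dependence, the forecaster must recover past errors from residuals. Under a random design, the unlearned part of $u$ contaminates these residuals like independent noise. The oracle's forecast can be very sensitive to such contamination.

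Section 2 defines the risks and Section 3 states the results. A key proposition is derived in Section 4. Section 5 contains the remaining proofs and the technical lemmas.

## 2 Risks of interest and measures of complexity

Throughout, $n\ge2$ and

$$r=d/\alpha,\qquad \delta_j=2^{-j},\qquad M_j=\delta_j^{-r}\quad(j\ge0).$$

We write $g(X)=(g(X_1),\dots,g(X_n))$. Kullback–Leibler divergence is denoted by $D(\cdot\|\cdot)$.

### 2.1 Risk under logarithmic loss

A strategy consists of predictive densities $q_t(y_t\mid X^t,Y^{t-1})$, whose product is denoted by $q(y\mid X)$. For a family $\mathcal P$ of error densities, let

$$R_n(\mathcal U,\mathcal P)=\inf_q\sup_{u\in\mathcal U,\ p\in\mathcal P}E\log\frac{p(\varepsilon)}{q(Y\mid X)}.$$

By the chain rule, the expectation is the sum over $t$ of the expected divergences between the oracle's predictive density and $q_t$. We write $R_n(\mathcal U,p)$ when $\mathcal P=\{p\}$.

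The corresponding risk for predicting the errors alone is

$$H_n(\mathcal P)=\inf_{q_0}\sup_{p\in\mathcal P}D(p\|q_0).$$

### 2.2 Risk under square loss

Let $\mu_t=u(X_t)+E(\varepsilon_t\mid\varepsilon^{t-1})$ be the oracle's point prediction. For a known error law and $0<A\le\infty$, let

$$R_n^{\rm sq}(A)=\inf_{\hat\mu}\sup_{u\in\mathcal U}\frac1n\sum_{t=1}^nE\min(|\hat\mu_t-\mu_t|,A)^2,$$

where $\hat\mu_t$ depends on $(X^t,Y^{t-1})$. For finite $A$ this is the risk studied by Yang (ms).

### 2.3 Function classes

Fix an integer $m>\alpha$. The Hölder–Zygmund ball $\mathcal H^\alpha(B)$ consists of the continuous functions on the cube with $|g|\le B$ whose $m$th differences satisfy $|\Delta_h^mg|\le B|h|^\alpha$. For noninteger $\alpha$ it is a Hölder ball in an equivalent norm.

Let $\mathcal G^\alpha(B)$ consist of the smooth functions that vanish outside the cube and satisfy, for some $N\ge1$,

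$$\|\partial^\beta g\|_\infty\le BN^{|\beta|-\alpha}\qquad(|\beta|\le m).$$

The class $\mathcal U$ is always uniformly bounded. We use the following conditions.

**Assumption A1:** For $0<\delta\le1$, $\mathcal U$ has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-r}$.

**Assumption A2:** $\mathcal U\supset u_0+\mathcal H^\alpha(B)$ for some $u_0$ and $B>0$.

Assumption **A1′** is A1 with the $L_2$ norm. Assumption **A2′** is A2 with $\mathcal G^\alpha(B)$ in place of $\mathcal H^\alpha(B)$. Each is weaker than its unprimed version.

Hölder–Zygmund balls satisfy A1 and A2. Lipschitz balls satisfy A1 and A2′. The primed pair also covers bounded monotone functions ($\alpha=d=1$), and uniformly bounded Besov balls of smoothness $\alpha$ that are compact in $L_2$. See Lorentz, Golitschek and Makovoz (1996) for entropy bounds.

### 2.4 Information lost by rounding

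Let $O$ be uniform on $[0,1)^n$ and independent of $\varepsilon$. The grid $O+\delta_j\mathbb Z^n$ cuts $\mathbb R^n$ into cubes. Let $p_j$ be the histogram obtained by averaging $p$ over each cube. Define

$$\ell_j=\log\frac{p(\varepsilon)}{p_j(\varepsilon)},\qquad\quad \Lambda_n(p)=E\inf_{j\ge0}\,\{M_j+\ell_j^+\}. \tag{2}$$

Here $M_j$ is the cost of describing $u$ to accuracy $\delta_j$. The term $\ell_j$ is the log-likelihood lost by describing the errors only to that accuracy. The infimum is inside the expectation, so the accuracy may depend on the realized errors. Lemma 2 gives the equivalent form

$$\Lambda_n(p)\asymp1+\sum_{j\ge0}M_j\,P(\ell_j>M_j), \tag{3}$$

with constants depending only on $r$.

## 3 Main results

### 3.1 Arbitrary errors

**Theorem 1:** *Under A1 and A2 there are constants $c,C>0$, depending only on $\mathcal U$, with the following property. For every $n\ge2$ and every nonempty family $\mathcal P$ of densities on $\mathbb R^n$, with $\Lambda_n=\sup_{p\in\mathcal P}\Lambda_n(p)$,*

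$$\max\{H_n(\mathcal P),\ c\Lambda_n-C\log^3n\}\ \le\ R_n(\mathcal U,\mathcal P)\ \le\ H_n(\mathcal P)+C\Lambda_n+C\log^3n.$$

*Thus $R_n(\mathcal U,\mathcal P)+\log^3n\asymp H_n(\mathcal P)+\Lambda_n+\log^3n$, uniformly in $\mathcal P$.*

REMARKS: 1. If the error law is known, then $H_n=0$ and (2) alone determines the rate. If it is unknown, the two sources of difficulty add, up to constants.

2. The upper bound holds for each $p$ separately. Any forecaster $q_0$ for the errors can be converted into a strategy for (1) with risk at most $D(p\|q_0)+C\Lambda_n(p)+C\log^3n$, simultaneously for all $p$. This part holds for any i.i.d. design, whose law need not be known. We make no claim of computational efficiency for this strategy.

### 3.2 When dependence is harmless

For a stationary process with $n$-dimensional densities $p^{(n)}$, let

$$J_n=4\int\big|\nabla\sqrt{p^{(n)}}\big|^2,\qquad J=\sup_nJ_n/n\in(0,\infty].$$

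We set $J_n=\infty$ if $\sqrt{p^{(n)}}$ has no square integrable weak gradient. We call $J$ the Fisher information rate.

**Theorem 2:** *Assume A1 and A2′. For every stationary ergodic error process with densities,*

$$cJ^{\frac d{2\alpha+d}}\le\liminf_n\frac{R_n(\mathcal U,p^{(n)})}{n^{d/(2\alpha+d)}}\le\limsup_n\frac{R_n(\mathcal U,p^{(n)})}{n^{d/(2\alpha+d)}}\le CJ^{\frac d{2\alpha+d}},$$

*where $c,C$ depend only on $\mathcal U$. In particular, the average risk $R_n/n$ has order $n^{-2\alpha/(2\alpha+d)}$ if and only if $J<\infty$.*

An independent white Gaussian component of variance $\sigma_W^2$ forces $J\le\sigma_W^{-2}$. This explains the role of that component in Yang (ms).

### 3.3 Gaussian errors and square loss

Let $\varepsilon\sim N(0,\Omega_n)$ with $\Omega_n$ known, and let $v_t=\operatorname{Var}(\varepsilon_t\mid\varepsilon^{t-1})$. Put

$$\Phi_n(\delta)=\log\det(I+\delta^2\Omega_n^{-1}),\qquad\Gamma_n=\inf_{0<\delta\le1}\{\delta^{-r}+\Phi_n(\delta)\}.$$

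**Theorem 3:** *Assume A1′ and A2′. Suppose that $\operatorname{Var}(\varepsilon_t)\le\sigma^2$ and $v_t\ge v>0$ for all $t$. Then for each fixed $0<A<\infty$,*

$$R_n^{\rm sq}(A)\asymp\Gamma_n/n.$$

*If $\mathcal U$ is contained in some $\mathcal H^\alpha(B')$, this also holds for $A=\infty$, and a predictor linear in the past responses attains the rate.*

For stationary errors, let $f$ be the density of the absolutely continuous part of the spectral measure with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. The condition on $v_t$ then says that $\int\log f>-\infty$.

**Corollary 1:** *Assume A1′ and A2′. Let the errors be stationary Gaussian with $\int\log f>-\infty$, and let $A<\infty$.*

1. *$R_n^{\rm sq}(A)\gtrsim n^{-2\alpha/(2\alpha+d)}$. The two sides have the same order if and only if $\int1/f<\infty$.*

2. *If the spectrum is absolutely continuous and $f(\lambda)\asymp|\lambda|^{2\kappa}$ with $\kappa>-1/2$, then*

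$$R_n^{\rm sq}(A)\asymp\begin{cases}n^{-2\alpha/(2\alpha+d)},&\kappa<1/2,\\ n^{-2\alpha/(2\alpha+d)}(\log n)^{d/(2\alpha+d)},&\kappa=1/2,\\ n^{-\alpha/(\alpha+\kappa d)},&\kappa>1/2.\end{cases}$$

3. *If $f(\lambda)=|1-e^{i\lambda}|^{2\kappa}$ with $\kappa>1/2$ in part 2, and $\mathcal U\subset\mathcal H^\alpha(B')$, then the unclipped risk for the single next response satisfies*

$$\inf_{\hat\mu_n}\sup_{u\in\mathcal U}E(\hat\mu_n-\mu_n)^2\asymp n^{-\alpha/(\alpha+\kappa d)}.$$

**Example:** Let $u$ be Lipschitz on $[0,1]$, and let $\varepsilon_t=w_t-w_{t-1}$ with $w_t$ i.i.d. standard normal. These errors are 1-dependent and their law is known. Yet the rate for the next response is $n^{-1/2}$, against $n^{-2/3}$ for independent errors. Higher differences bring the exponent arbitrarily close to zero. Long memory, which corresponds to $\kappa<0$, does no harm.

## 4 A key proposition and its derivation

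### 4.1 Information densities and the basic bounds

Let $S$ be a random vector in $\mathbb R^n$ and let $Z$ be side information, with $(S,Z)$ independent of $\varepsilon$. Given $Z$, the vector $Y=\varepsilon+S$ has density $p_Z(y)=E[p(y-S)\mid Z]$. The information density is

$$i(S\mid Z)=\log\frac{p(\varepsilon)}{p_Z(Y)}.$$

We write $i(S)$ if there is no side information. Adding a function of $Z$ to $S$ does not change $i(S\mid Z)$.

The center of the grid cube containing $\varepsilon$ is $\varepsilon+S$, with $S$ uniform on $[-\delta_j/2,\delta_j/2]^n$ and independent of $\varepsilon$. Hence $\ell_j=i(S)$ for this $S$.

Information densities need not concentrate. As in Verdú and Han (1994), we therefore work with their distributions. Following Grünwald and Mehta (2020), write $V\unlhd W$ if $Ee^{V-W}\le1$. This implies $P(V>W+\tau)\le e^{-\tau}$ for all $\tau>0$.

**Lemma 1:**

(a) *For further side information $Z'$, $i(S\mid Z,Z')\unlhd i(S\mid Z)$. In particular $0\unlhd i(S\mid Z)$, so that $E\,i(S\mid Z)^-\le1$. Also $i(S\mid Z)\unlhd\log\{p(\varepsilon)/q(Y\mid Z)\}$ for every conditional density $q$.*

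(b) *If $S,S'$ are independent given $Z$, then $i(S+S'\mid Z)\unlhd i(S\mid Z)+i(S'\mid Z)$.*

(c) *Let $S$ be a function of $(\theta,Z)$, where $\theta\sim\pi$ is independent of $(Z,\varepsilon)$. If $\hat\pi(\cdot\mid Y,Z)$ is a subprobability density relative to $\pi$, then $\log\hat\pi(\theta\mid Y,Z)\unlhd i(S\mid Z)$.*

(d) *If $D(p\|q_0)<\infty$ and $\bar q_0(y)=Eq_0(y-S)$, then $\log\{q_0(\varepsilon)/\bar q_0(Y)\}\unlhd i(S)$.*

Part (b) is an exponential form of the entropy inequality for sums of Kaimanovich and Vershik (1983).

Put $b=2m+1$ and $K=2^b$. Given $0<\eta\le1$, call $j$ *admissible* if $M_j\ge\log^3n$ and $\delta_j\le\eta^\alpha$.

**Proposition 1:**

(a) *For each admissible $j$ there are random smooth functions $g_{j,0},\dots,g_{j,b}$ such that, for every $p$,*

$$P(\ell_j>M_j)\le2\sum_{s=0}^bP\{i(g_{j,s}(X)\mid X)>cM_j\}+CM_j^{-2}. \tag{4}$$

*Each $g_{j,s}$ vanishes outside the cube, has integral zero, and satisfies*

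$$\|g_{j,s}\|_\infty\le\gamma,\qquad\|\partial^\beta g_{j,s}\|_\infty\le C_0\gamma(\eta\gamma^{-1/\alpha})^{|\beta|}\quad(|\beta|\le m). \tag{5}$$

*Here $\gamma=\gamma_{j,s}\le\delta_j$ is a power of two, strictly decreasing in $j$. The constants do not depend on $n,j,p$, and $C_0$ does not depend on $\eta$.*

(b) *Assume A1. For every density $q_0$ there is a strategy $q$ such that, for all $u\in\mathcal U$ and all $p$,*

$$E\log\frac{p(\varepsilon)}{q(Y\mid X)}\le D(p\|q_0)+C\Lambda_n(p)+C\log^3n.$$

Part (a) is the main point. The quantity $\ell_j$ measures the information carried by $n$ independent uniform inputs. A smooth function of amplitude $\delta_j$ has only about $M_j$ degrees of freedom at that scale. We show that it nevertheless carries a fixed fraction of that information, up to the level $M_j$, whatever the noise.

### 4.2 Proof of Proposition 1

#### 4.2.1 Lower bound

Write $\delta=\delta_j$ and $M=M_j$. Set

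$$k=\lfloor\eta\delta^{-1/\alpha}\rfloor^d,\qquad L=\lceil C_1\log(nM)\rceil,\qquad k'=\lfloor\eta(\delta K^{-L})^{-1/\alpha}\rfloor^d,$$

with the constant $C_1$ so large that $k'\ge n^2M^2$. Admissibility gives $k\asymp M$ and $L\le CM^{1/3}$. In particular, $Le^{-cM/L}=O(M^{-2})$ for any fixed $c>0$.

**Step 1: splitting the uniform input.** By binary expansion, a uniform vector on $[-\delta/2,\delta/2]^n$ is a sum of independent vectors $S^{(0)},\dots,S^{(b)}$. The vector $S^{(0)}$ is uniform on the centered cube of side $\delta K^{-L}$. For $s\ge1$, $S^{(s)}$ has the law of

$$\delta2^{-s-1}\sum_{l=1}^LK^{1-l}\xi_l,$$

where the $\xi_l$ are independent and uniform on $\{\pm1\}^n$.

Let $\mathcal T$ be an independent, uniformly random subset of $\{1,\dots,n\}$. Split each $S^{(s)}$ into its restrictions to $\mathcal T$ and to the complement. Apply Lemma 1(b) repeatedly to these $2b+2$ pieces. With $\tau=M/(4b+4)$, we get

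$$P(\ell_j>M)\le2\sum_{s=0}^bP\{i(S^{(s)}1_{\mathcal T}\mid\mathcal T)>\tau\}+(2b+1)e^{-\tau}. \tag{6}$$

It remains to compare each term on the right with the corresponding term in (4).

**Step 2: smooth functions with the required values.** Fix $s\ge1$ and divide $[0,1]^d$ into $k$ congruent cubes. Let $c(x)$ be the index of the cube containing $x$. Let $\tilde x\in[0,1]^d$ be the rescaled position of $x$ in that cube. With the functions $\psi_l$ of Lemma 3 and independent fair signs $\theta_{l,1},\dots,\theta_{l,k}$, define

$$g_{j,s}(x)=\delta2^{-s-1}\sum_{l=1}^LK^{1-l}\theta_{l,c(x)}\psi_l(\tilde x).$$

Since $\sum_lK^{-l}4^{ml}<\infty$, (5) holds with $\gamma=\delta$.

Put $c_t=c(X_t)$ and $a_{lt}=|\psi_l(\tilde X_t)|$. Let $z_{lt}$ be the sign of $\psi_l(\tilde X_t)$, decided by an auxiliary fair coin if that value is zero. By Lemma 3, the arrays $\mathbf c=(c_t)$, $a$, $z$ and $\theta$ are independent, and $z$ is uniform. Hence

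$$\xi_{lt}=\theta_{l,c_t}z_{lt}$$

is a uniform array of signs, independent of $(\mathbf c,a,\theta)$. The vector $V=g_{j,s}(X)$ is a function of $(a,\xi)$.

Each index $t$ independently has $a_{1t}=\dots=a_{Lt}=1$ with probability at least $1/2$. By independent thinning, realize $\mathcal T$ inside the set of such indices. If we reveal $a$, $\mathcal T$ and the signs $\xi_{lt}$ with $t\notin\mathcal T$, the information density of $V$ has the law of $i(S^{(s)}1_{\mathcal T}\mid\mathcal T)$. Lemma 1(a) gives

$$P\{i(S^{(s)}1_{\mathcal T}\mid\mathcal T)>\tau\}\le P\{i(V\mid a)>\tau/2\}+e^{-\tau/2}. \tag{7}$$

**Step 3: passing from $n$ signs to $k$ signs.** Let $Y=\varepsilon+V$. Let $f_l$ be the conditional density of $\xi_l$ given $(a,\xi_1,\dots,\xi_{l-1},Y)$, relative to the uniform law on $\{\pm1\}^n$. Put $\iota_l=\log f_l(\xi_l)$. Then $0\unlhd\iota_l$, and Bayes' formula gives

$$\sum_{l=1}^L\iota_l=i(V\mid a).$$

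For $\zeta\in\{\pm1\}^k$ write $\zeta[\mathbf c]=(\zeta_{c_t})_{t\le n}$. Products of sign vectors are taken coordinatewise, and $E_\zeta$ denotes the uniform average. For a candidate array $\theta'$, define

$$\hat\pi(\theta')=\prod_{l=1}^L\frac{f_l^{2/3}(\theta_l'[\mathbf c]z_l)}{E_\zeta f_l^{2/3}(\zeta[\mathbf c]z_l)}.$$

In the $l$th factor, $f_l$ is computed using the values of $\xi_1,\dots,\xi_{l-1}$ that $\theta'$ would produce. Undefined factors are set to zero. Averaging over $\theta'_L$, then over $\theta'_{L-1}$, and so on, shows that $\hat\pi$ is a subprobability density. It depends only on $Y$, $X$ and the auxiliary coins. By Lemma 1(c),

$$-\sum_l\log Q_l\unlhd i(V\mid X),\qquad Q_l=\frac{E_\zeta f_l^{2/3}(\zeta[\mathbf c]\xi_l)}{f_l^{2/3}(\xi_l)}. \tag{8}$$

The vector $\mathbf c$ is independent of $(a,\xi,Y)$. Thus Lemma 4 applies conditionally on $(a,\xi_1,\dots,\xi_{l-1},Y)$, and yields

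$$E\big[Q_l\exp\min(\iota_l/3,k/8)\big]\le3.$$

Put $\tau_1=\min(\tau,k)/8\asymp M$ and $\tau_2=\tau_1/(4L)$. Outside an event of probability at most $4Le^{-\tau_2}$, all $l$ satisfy

$$\iota_l\ge-\tau_2,\qquad-\log Q_l\ge\min(\iota_l/3,k/8)-\tau_2.$$

Suppose also that $\sum_l\iota_l>\tau/2$. If every $\iota_l/3\le k/8$, then $-\sum_l\log Q_l\ge\tau/6-L\tau_2$. Otherwise $-\sum_l\log Q_l\ge k/8-4L\tau_2/3$. Both bounds are at least $2\tau_1/3$. By (8),

$$P\{i(V\mid a)>\tau/2\}\le P\{i(V\mid X)>\tau_1/2\}+O(M^{-2}). \tag{9}$$

**Step 4: the remaining digits.** For $s=0$, use the partition into $k'$ cubes and put

$$g_{j,0}(x)=U_{c(x)}\psi_1(\tilde x),$$

where the $U_i$ are independent and uniform on the centered interval of length $\delta K^{-L}$. Then (5) holds with $\gamma=\delta K^{-L}$.

With probability at least $1-n^2/k'\ge1-M^{-2}$, the design points lie in distinct cubes. This event is independent of the rescaled positions. Realize $\mathcal T$ by thinning $\{t:|\psi_1(\tilde X_t)|=1\}$, and reveal $X$, $\mathcal T$ and the coefficients $U_{c_t}$ with $t\notin\mathcal T$. Given that the cubes are distinct, the resulting information density has the law of $i(S^{(0)}1_{\mathcal T}\mid\mathcal T)$. By Lemma 1(a),

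$$P\{i(S^{(0)}1_{\mathcal T}\mid\mathcal T)>\tau\}\le P\{i(g_{j,0}(X)\mid X)>\tau/2\}+O(M^{-2}).$$

Together with (6), (7) and (9), this proves (4).

#### 4.2.2 Upper bound

We may assume $D(p\|q_0)<\infty$. Let $\mathcal N_j$ be a $\delta_j/4$-net of $\mathcal U$ in the supremum norm, with $\log|\mathcal N_j|\le CM_j$. Take the densities $\omega$ and $\varrho_n$ of Lemma 5. Let $W$ be an auxiliary vector with i.i.d. coordinates of density $\omega$. Define

$$q^{(j)}(y\mid X,W)=\frac1{|\mathcal N_j|}\sum_{u'\in\mathcal N_j}\int q_0\big(y-u'(X)+\delta_jW-\delta_js\big)\varrho_n(s)\,ds,$$

and let $q=E_W\sum_j2^{-j-1}q^{(j)}$. The marginal density of the first $t$ coordinates involves only $X^t$, so $q$ is a strategy.

Let $u_j\in\mathcal N_j$ be within $\delta_j/4$ of $u$, and put $S_j=(u-u_j)(X)+\delta_jW$. The coordinates of $S_j/\delta_j$ are i.i.d., with a density of the type in Lemma 5. That density is supported on $[-1/2,1/2]$ and bounded by $N_0=\lceil\|\omega\|_\infty\rceil$.

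Let $\bar q_j$ be the convolution of $q_0$ with the law of $S_j$, and let $\tilde\ell_j=\log\{q_0(\varepsilon)/\bar q_j(\varepsilon+S_j)\}$. Keeping only the term $u'=u_j$ and using Lemma 5, we obtain

$$\log\frac{q_0(\varepsilon)}{\sum_j2^{-j-1}q^{(j)}(Y\mid X,W)}\le C\log^3n+C\inf_j\{M_j+\tilde\ell_j^+\}.$$

Lemma 1(d) gives $\tilde\ell_j\unlhd i(S_j)$. Hence, by Lemma 6,

$$P\{\tilde\ell_j>(3N_0+1)M_j\}\le N_0P(\ell_j>M_j)+(2N_0+1)e^{-M_j}.$$

By Lemma 2, the expected infimum is at most $C\Lambda_n(p)$. Adding $E\log\{p(\varepsilon)/q_0(\varepsilon)\}$ and applying Jensen's inequality in $W$ proves part (b). ∎

## 5 Proofs of the main results

We use the standard fact that the Bayes mixture minimizes the average divergence. For any prior on $u$ and any strategy, the average risk is therefore at least

$$E\,i(u(X)\mid X)\ge E\,i(u(X)\mid X)^+-1. \tag{10}$$

By (5), each $g_{j,s}$ belongs to $\mathcal G^\alpha(C_0\eta^\alpha)$. Under A2′ we fix $\eta$ so small that $u_0+g_{j,s}\in\mathcal U$. Then (4) and (10) show that, for admissible $j$,

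$$R_n(\mathcal U,p)\ge\max_sE\,i(g_{j,s}(X)\mid X)\ge cM_jP(\ell_j>M_j)-C. \tag{11}$$

**Proof of Theorem 1:** The upper bound follows from Proposition 1(b).

For the bound $R_n\ge H_n$, restrict to $u=u_0$. A strategy $q$ gives the density $q_0(e)=E_Xq(e+u_0(X)\mid X)$. By convexity, $D(p\|q_0)$ is at most the risk of $q$.

For the other lower bound, fix $p\in\mathcal P$. Take the functions of Proposition 1(a) to be independent, and let $g=\sum g_{j,s}$, the sum being over all admissible $j$ and all $s$. By (5), $\|g\|_\infty\le C\eta^\alpha$ and

$$|\Delta_h^mg|\le C\sum_{\gamma\text{ dyadic}}\gamma\min(1,\eta|h|\gamma^{-1/\alpha})^m\le C\eta^\alpha|h|^\alpha,$$

with $C$ independent of $\eta$. For a small fixed $\eta$, A2 therefore gives $u_0+g\in\mathcal U$.

Let $I^*=i(g(X)\mid X)$. Revealing all the other summands and using Lemma 1(a) shows that $i(g_{j,s}(X)\mid X)\unlhd I^*$. Thus (4) implies

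$$P(\ell_j>M_j)\le CP(I^*>cM_j)+CM_j^{-2}.$$

Multiply by $M_j$ and sum over admissible $j$. Since $M_j$ grows geometrically, the right side sums to at most $CE(I^*)^++C$. The remaining $j$ have $\sum M_j\le C\log^3n$. Now (3) and (10) give $\Lambda_n(p)\le CR_n+C\log^3n$. ∎

**Proof of Theorem 2:** The uniform law on a cube of side $\delta$ is a $\delta/\sqrt{2\pi}$-Lipschitz image of the standard Gaussian law. The inequality of Gross (1975) therefore gives $\operatorname{Ent}(F^2)\le\delta^2E|\nabla F|^2$ on such a cube. Apply this to $F=\sqrt{p^{(n)}}$ on each grid cube and sum. We get $E\ell_j\le\delta_j^2J_n$, so

$$\Lambda_n(p^{(n)})\le1+\inf_j(M_j+nJ\delta_j^2).$$

The upper bound follows from Proposition 1(b), since $r/(2+r)=d/(2\alpha+d)$.

For the lower bound, let $0<J_0<J$. The variational formula for Fisher information provides a length $w$ and a smooth compactly supported map $\varphi:\mathbb R^w\to\mathbb R^w$ such that

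$$E\,F(\varepsilon_1,\dots,\varepsilon_w)\ge wJ_0,\qquad F=2\operatorname{div}\varphi-|\varphi|^2.$$

Let $S$ be uniform on $[-\delta/2,\delta/2]^n$ and let $Y=\varepsilon+S$, where $\delta\to0$ and $n\delta^2\to\infty$. For each starting point $o\in\{1,\dots,w\}$, form consecutive disjoint complete windows $\mathcal W$ of length $w$. For small $\delta$,

$$\hat\pi_o(s\mid Y)=\prod_{\mathcal W}\prod_{i=1}^w\{1+\varphi_i(Y_{\mathcal W})s_{\mathcal W,i}\}$$

is a probability density relative to the law of $S$. Hence $\log\hat\pi_o(S\mid Y)\unlhd i(S)$ by Lemma 1(c).

Given $\varepsilon$, the windows contribute independent terms of size $O(\delta)$ to $\log\hat\pi_o(S\mid Y)$. By Taylor's formula, their conditional means are $\delta^2F(\varepsilon_{\mathcal W})/24+O(\delta^3)$. Averaging over $o$ and applying the ergodic theorem gives

$$\frac1w\sum_o\log\hat\pi_o(S\mid Y)\ge n\delta^2\{J_0/24-o_P(1)\}.$$

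It follows that $P\{i(S)>J_0n\delta^2/25\}\to1$.

Take the largest $j$ with $M_j\le J_0n\delta_j^2/25$. Then $P(\ell_j>M_j)\to1$ and $M_j\ge c(J_0n)^{r/(2+r)}$. Apply (11) and let $J_0\uparrow J$. ∎

**Proof of Theorem 3:** Write $\Sigma=\Omega_n+\delta^2I$ and $\Phi=\Phi_n(\delta)$. Elementary inequalities for the eigenvalues give

$$\delta^2\operatorname{Tr}\Sigma^{-1}\le\Phi,\qquad\Phi_n(2\delta)\le4\Phi,\qquad\Phi\ge n\log(1+\delta^2/\sigma^2). \tag{12}$$

In particular, $\Gamma_n\gtrsim n^{r/(2+r)}$.

*Upper bound with clipping.* As in Yang (ms), enlarge an $L_2$ $\delta$-net by constant shifts, here the multiples of $\delta/\sqrt n$ in $[-\delta,\delta]$. For each $u$, some point $u'$ of the enlarged net leaves a residual $g=u-u'$ with variance at most $\delta^2$ and $|\int g|\le\delta/\sqrt n$. Thus

$$E\,g(X)'\Sigma^{-1}g(X)\le\delta^2\operatorname{Tr}\Sigma^{-1}+1\le\Phi+1.$$

The uniform mixture of the laws $N(u'(X),\Sigma)$ therefore has logarithmic risk at most $C(\delta^{-r}+\log n+\Phi)$.

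Choose $\hat\mu_t$ so that $N(\hat\mu_t,v_t)$ is closest in Hellinger distance to the predictive density $q_t$. The triangle inequality and the formula for the Hellinger distance between normal laws give

$$\min(|\hat\mu_t-\mu_t|,A)^2\le CD\big(N(\mu_t,v_t)\,\|\,q_t\big).$$

Sum over $t$ and optimize $\delta$.

*Upper bound without clipping.* We use a Gaussian prior, in the manner of Seeger, Kakade and Foster (2008), and add $\delta^2I$ to the error covariance. Take an orthonormal system $e_1=1,e_2,\dots$ adapted to the nested spaces of dyadic piecewise polynomials of degree less than $m$. Then $\sum_{i\le k}e_i^2\le Ck$. Whitney's approximation theorem gives $\sum_{i>k}\langle u,e_i\rangle^2\le Ck^{-2/r}$ on $\mathcal H^\alpha(B')$.

Let $k=\lceil\delta^{-r}\rceil$ and $\lambda_i=i^{-1-2/r}$. Use the strategy $N(0,\Sigma_X)$, where

$$\Sigma_X=\Sigma+\sum_{i\le k}\lambda_ie_i(X)e_i(X)'.$$

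Twice its risk is at most

$$\Phi+E\log\frac{\det\Sigma_X}{\det\Sigma}+E\,u(X)'\Sigma_X^{-1}u(X).$$

The matrix with entries $E\,e_i(X)'\Sigma^{-1}e_{i'}(X)$ is diagonal. Its first entry is at most $n/\delta^2$, and the others equal $\operatorname{Tr}\Sigma^{-1}$. By concavity of $\log\det$, the middle term is at most

$$\log(1+n/\delta^2)+\sum_{i\le k}\{\log(\lambda_i/\lambda_k)+\lambda_k\operatorname{Tr}\Sigma^{-1}\}\le C(\log n+k+\Phi).$$

Let $g$ be the residual of $u$ after projection on $e_1,\dots,e_k$. It has mean zero, so the last term is at most

$$\sum_{i\le k}\langle u,e_i\rangle^2/\lambda_i+E\,g(X)'\Sigma^{-1}g(X)\le C(k+\Phi).$$

The predictive laws are normal, with means $\hat\mu_t$ linear in $Y^{t-1}$. Their variances are at most $(\Sigma_X)_{tt}\le C$. Each conditional divergence is thus at least $(\hat\mu_t-\mu_t)^2/(2C)$. Optimizing $\delta$ proves the bound.

*Lower bound.* Let $S$ be uniform on $[-\delta/2,\delta/2]^n$. The inequality of Zamir and Feder (1993) concerns a surjective linear image of independent variables. It states that the entropy of the image does not increase when the variables are replaced by Gaussians with the same entropies. Hence

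$$E\,i(S)\ge\tfrac12\Phi_n\big(\delta/\sqrt{2\pi e}\big)\ge\Phi/(4\pi e).$$

Apply Lemma 1(a) with $q=N(0,\Sigma)$. Since $\Sigma^{-1}\le\Omega_n^{-1}$,

$$i(S)\unlhd\Phi/2+S'\Sigma^{-1}\varepsilon+S'\Sigma^{-1}S/2.$$

By (12), $E(S'\Sigma^{-1}\varepsilon)^2\le\Phi$ and $E(S'\Sigma^{-1}S)^2\le3\Phi^2$. So $E(i(S)^+)^2\le C(1+\Phi^2)$. The Paley–Zygmund inequality gives an absolute constant $0<c_1<1$ such that $P\{i(S)>c_1\Phi\}\ge c_1$ whenever $\Phi\ge1$.

For large $n$, take the largest $j$ with $M_j\le c_1\Phi_n(\delta_j)$, and set $\delta=\delta_j$. By (12), $\Phi\asymp M_j\gtrsim\Gamma_n$, so $j$ is admissible. By (11), one of the priors $g=g_{j,s}$ has $E\,i(g(X)\mid X)\ge cM_j$.

It remains to pass to the clipped loss. Subtract $u_0(X)$ from the responses. Let $\mu_t^0=\sum_{i<t}b_{ti}Y_i$ be the best linear predictor for the covariance $\Sigma$, and let $\bar v_t\le\sigma^2+1$ be its error variance under $\Sigma$. Then

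$$\mu_t-\mu_t^0=\Big[E(\varepsilon_t\mid\varepsilon^{t-1})-\sum_{i<t}b_{ti}\varepsilon_i\Big]+g(X_t)-\sum_{i<t}b_{ti}g(X_i).$$

The bracket is a centered Gaussian variable with variance $\bar v_t-v_t-\delta^2(1+\sum_ib_{ti}^2)$. Given $g$, the $g(X_i)$ are independent, centered and bounded by $\delta$. Since $\sum_t\log(\bar v_t/v_t)=\Phi$,

$$\sum_tE(\mu_t-\mu_t^0)^4\le3\sum_t(\bar v_t-v_t)^2\le3(\sigma^2+1)^2\Phi\le CM_j.$$

Given any $\hat\mu_t$, let $\tilde\mu_t$ be its projection onto $[\mu_t^0-T,\mu_t^0+T]$. Considering whether $\mu_t$ lies in this interval gives

$$(\tilde\mu_t-\mu_t)^2\le\min(|\hat\mu_t-\mu_t|,2T)^2+4(\mu_t-\mu_t^0)^4/T^2.$$

The strategy $N(\tilde\mu_t,v_t)$ has average risk $\sum_tE(\tilde\mu_t-\mu_t)^2/(2v_t)$, which is at least $cM_j$ by (10). For a large constant $T\ge A$, it follows that

$$\sum_tE\min(|\hat\mu_t-\mu_t|,2T)^2\ge cvM_j.$$

Changing the clipping level from $2T$ to $A$ costs at most the factor $(2T/A)^2$. The lower bound for $A=\infty$ follows by monotonicity. ∎

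**Proof of Corollary 1:** The quantity $\Phi_n(\delta)/2$ is the mutual information between an i.i.d. $N(0,\delta^2)$ input and its sum with $\varepsilon$. Independence of the inputs makes it superadditive in $n$. By the Szegő–Kolmogorov formula (Grenander and Szegő (1958)),

$$\sup_n\frac{\Phi_n(\delta)}n=\lim_n\frac{\Phi_n(\delta)}n=\phi(\delta):=\int\log\Big(1+\frac{\delta^2}{f(\lambda)}\Big)\frac{d\lambda}{2\pi}.$$

*Part 1.* The lower bound follows from (12). If $\int1/f<\infty$, then $\Phi_n(\delta)\le Cn\delta^2$, which gives the matching upper bound.

Otherwise $\phi(\delta)/\delta^2\to\infty$ as $\delta\to0$. For any $J_0$ we can then find $w$ and $\delta_*$ with $\Phi_w(\delta_*)\ge J_0w\delta_*^2$. Superadditivity and concavity in $\delta^2$ give

$$\Phi_n(\delta)\ge\lfloor n/w\rfloor wJ_0\min(\delta,\delta_*)^2.$$

Hence $\Gamma_n/n^{r/(2+r)}\to\infty$.

*Part 2.* The case $\kappa<1/2$ follows from part 1. Changing $f$ within constant factors changes $\Phi_n$ only within constant factors, so take $f=|1-e^{i\lambda}|^{2\kappa}$. Then $\int\log f=0$, and $\det\Omega_n\asymp n^{\kappa^2}$ (Widom (1973)). Also $\log\det\Sigma\ge n\int\log(f+\delta^2)\,d\lambda/2\pi$, because finite-past prediction variances dominate the infinite-past one. Therefore

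$$n\phi(\delta)-C\log n\le\Phi_n(\delta)\le n\phi(\delta).$$

Integration gives $\phi(\delta)\asymp\delta^2\log(e/\delta)$ for $\kappa=1/2$, and $\phi(\delta)\asymp\delta^{1/\kappa}$ for $\kappa>1/2$. Now apply Theorem 3.

*Part 3.* Let $P_n$ be the risk for the next response, and put $\rho=\alpha/(\alpha+\kappa d)$. Here $v_t\downarrow1$, and $\sum_{t\le n}(v_t-1)\le C\log\det\Omega_n=O(\log n)$. The sequence $V_n=P_n+v_n-1$ is nonincreasing, since a forecaster may discard the first observation.

As in Han, Jiang and Wu (2024), apply the $t$th linear predictor from Theorem 3 to $X_n$ and the most recent $t-1$ observations, and average over $t\le n$. Stationarity and convexity give $V_n\le Cn^{-\rho}$.

On the other hand, part 2 gives $\sum_{t\le Tn}P_t\ge c(Tn)^{1-\rho}$. For a large fixed integer $T$,

$$TnV_n\ge\sum_{n<t\le Tn}P_t\ge(cT^{1-\rho}-C)n^{1-\rho}\ge n^{1-\rho}.$$

Since $v_n-1=O(n^{-1}\log n)$, we conclude that $P_n\asymp n^{-\rho}$. ∎

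### 5.1 Proofs of the technical lemmas

**Proof of Lemma 1:** Part (a) follows because the ratio of any density to the true density has expectation at most one. Taking $Z'=S$ gives $0\unlhd i(S\mid Z)$.

For (b), condition on $Z$. Let $p',p'',\bar p$ be the densities of $\varepsilon+S$, $\varepsilon+S'$ and $\varepsilon+S+S'$. The change of variables $y=\varepsilon+S+S'$ gives

$$E\frac{p'(\varepsilon+S)\,p''(\varepsilon+S')}{p(\varepsilon)\,\bar p(\varepsilon+S+S')}\le\int_{\bar p>0}\frac{Ep'(y-S')\;Ep''(y-S)}{\bar p(y)}\,dy=\int\bar p=1.$$

For (c), the relevant expectation is at most $E\iint\hat\pi(\theta\mid y,Z)p_Z(y)\,\pi(d\theta)\,dy\le1$.

For (d), let $\bar p$ be the density of $Y$. The relevant expectation is at most $\int_{\bar q_0>0}Eq_0(y-S)\,\bar p(y)/\bar q_0(y)\,dy\le1$. ∎

**Lemma 2:** *For any real numbers $T_j$ and any $a\ge1$,*

$$\inf_j(M_j+T_j^+)\le(1+a)\Big(1+2^r\sum_jM_j1\{T_j>aM_j\}\Big).$$

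*Moreover, (3) holds.*

PROOF: Use the first $j$ with $T_j\le aM_j$. If there is none, the right side is infinite. This proves the inequality and one half of (3).

For the other half, let $G=\inf_j(M_j+\ell_j^+)$. The grids are nested, so $E\{p_i(\varepsilon)/p_j(\varepsilon)\}\le1$ for $i<j$; that is, $\ell_j\unlhd\ell_i$. If $\ell_j>M_j$ and $G<M_j/2$, then $\ell_j-\ell_i>M_j/2$ for some $i<j$. Thus

$$P(\ell_j>M_j)\le P(G\ge M_j/2)+je^{-M_j/2}.$$

Multiply by $M_j$, sum, and use $G\ge1$. ∎

**Lemma 3:** *There are smooth functions $\psi_1,\psi_2,\dots$, supported in $(0,1)^d$, with $|\psi_l|\le1$ and $\|\partial^\beta\psi_l\|_\infty\le C4^{ml}$ for $|\beta|\le m$, that have the following properties. For $x$ uniform on the cube and any $L$, the law of $(\psi_1(x),\dots,\psi_L(x))$ is invariant under coordinatewise changes of sign. With probability at least $1/2$, all its coordinates have modulus one.*

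PROOF: First let $d=1$, and let generation zero consist of $[0,1]$. To form generation $l$, halve each interval of generation $l-1$. In each half, keep the concentric interval of relative length $1-2^{-l-2}$. Every generation has total length at least $3/4$, so the margins removed at step $l$ have length at least $c4^{-l}$.

On each left half, let $\psi_l$ be a translate of one smooth function with values in $[0,1]$, equal to one on the kept interval and supported in the interior of that half. On each right half, use the negative of the translate. Set $\psi_l=0$ elsewhere. The derivative bounds follow from the margin lengths.

Now exchange the two halves of every interval of generation $l-1$ by translation. This preserves measure and changes the sign of $\psi_l$. Earlier functions are unchanged, because they are constant on these intervals. Later functions are unchanged, because they are identical on the two halves.

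For $d>1$, multiply all the $\psi_l$ by a fixed smooth cutoff in the other coordinates, equal to one on a set of measure at least $2/3$. ∎

The next lemma is a random coding bound for codewords with only $k$ free signs. Raising the likelihood to a fractional power is a device from Gallager (1965).

**Lemma 4:** *Let $\xi$ have density $f$ relative to the uniform law on $\{\pm1\}^n$. Let $\mathbf c$ be independent of $\xi$ and uniform on $\{1,\dots,k\}^n$. Then*

$$E\left[\frac{E_\zeta f^{2/3}(\zeta[\mathbf c]\xi)}{f^{2/3}(\xi)}\min\{f^{1/3}(\xi),e^{k/8}\}\right]\le3.$$

PROOF: For fixed $\zeta$, the coordinates of $\zeta[\mathbf c]$ are i.i.d. signs with mean $\rho=k^{-1}\sum_i\zeta_i$. Averaging over $\mathbf c$ therefore applies the usual noise operator $T_\rho$. With inner products and norms taken under the uniform law, the expectation equals

$$E_\zeta\big\langle f^{1/3}\min(f^{1/3},e^{k/8}),\ T_\rho f^{2/3}\big\rangle.$$

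If $|\rho|\le1/2$, the hypercontractive inequality of Bonami (1970) gives $\|T_\rho F\|_3\le\|F\|_{3/2}$ for all $F$. The inner product is then at most $\|f^{2/3}\|_{3/2}^2=1$.

For every $\rho$, the inner product is at most $e^{k/8}\|f^{1/3}\|_3\|f^{2/3}\|_{3/2}=e^{k/8}$. Finally, $P(|\rho|>1/2)\le2e^{-k/8}$ by Hoeffding's inequality. ∎

**Lemma 5:** *Let $\omega$ be the density proportional to $\exp\{-1/(1-16w^2)\}$ on $(-1/4,1/4)$. There is a density $\varrho_n$ on $\mathbb R^n$ such that $\varrho_n\ge e^{-C\log^3n}\nu^{\otimes n}$ whenever $\nu$ is the convolution of $\omega$ with a probability law on $[-1/4,1/4]$.*

PROOF: The Fourier coefficients of this standard bump function on $[-1/2,1/2]$ are bounded by $Ce^{-c\sqrt{|k|}}$. The same bound holds for every such $\nu$. Retain the frequencies $|k|\le C\log^2n$, and round their coefficients to accuracy $n^{-C}$. This shows that the densities $\nu$ have a $1/n$-net in the supremum norm, consisting of at most $\exp(C\log^3n)$ of these densities.

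For a net point $\nu'$ within $1/n$ of $\nu$, the function $(\nu'+1/n)/(1+1/n)$ is a density on $[-1/2,1/2]$. Its $n$-fold product is at least $e^{-1}\nu^{\otimes n}$. Let $\varrho_n$ be the average of these products over the net. ∎

**Lemma 6:** *Let $S$ and $S'$ have i.i.d. coordinates with laws $\nu$ and $\nu'$, where $\nu\le N\nu'$ for an integer $N$. Then for $\tau>0$,*

$$P\{i(S)>3N\tau\}\le NP\{i(S')>\tau\}+2Ne^{-\tau}.$$

PROOF: Assign the indices independently and uniformly to $N$ classes, and let $\mathcal T$ be one class. Repeated use of Lemma 1(b) gives

$$P\{i(S)>3N\tau\}\le NP\{i(S1_{\mathcal T}\mid\mathcal T)>2\tau\}+(N-1)e^{-\tau}.$$

Since $\nu'$ contains $\nu$ as a mixture component of weight $1/N$, we may generate $S'$ with law $\nu$ on $\mathcal T$ and with the remaining component elsewhere. Revealing $\mathcal T$ and the coordinates outside it gives $i(S1_{\mathcal T}\mid\mathcal T)\unlhd i(S')$, by Lemma 1(a). The conclusion follows. ∎
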